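# Regret in the Loewner Order: Exponentiated Gradient with Quantum Side Information

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning from $K$ experts whose losses are bounded Hermitian matrices. The learner averages the losses with completely positive maps, and regret is measured in the Loewner order, so it must compete with the best expert in every direction at once. We show that the optimal bound $\sqrt{(T/2)\log K}$ for losses between $0$ and $I$, and the best-expert path length bound of Steinhardt & Liang (2014), hold as matrix inequalities. They need no commutativity and do not depend on the dimension. For general cones no such bound is possible. As a consequence, a learner holding all but $\ell$ qubits of an unknown quantum state can learn to reproduce its two-outcome measurements to accuracy $\epsilon$ with $\ell/\epsilon^2$ mistakes, however large the state is. We also solve the one-round problem efficiently, which gives a leakage simulation lemma for fully quantum states. If $\ell$ qubits of any $(q+\ell)$-qubit state are erased, a non-uniform circuit of size $\mathrm{poly}(q,s,2^\ell,1/\epsilon)$, acting on the remaining qubits, produces a state that no size-$s$ circuit distinguishes from the original with advantage above $\epsilon$.

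## 1. Introduction

The exponentiated gradient algorithm (Kivinen & Warmuth, 1997) is often run in many copies, one for each context, state or input. Together the copies guarantee a vector inequality: in every coordinate, the learner does nearly as well as the expert that is best in that coordinate. The number of copies has no effect on the regret. This is how the algorithm enters policy optimization (Even-Dar et al., 2009) and the simulation lemmas of cryptography (Vadhan & Zheng, 2013).

Steinhardt & Liang (2014) needed a matrix inequality of this kind, because the hints in their matrix algorithm must be accurate in the direction of an unknown comparator. They extended Follow-the-Regularized-Leader to losses ordered by a cone, assuming that the regularized cumulative loss has a global minimizer in that order. The assumption holds for their squared error. It fails for experts: two Hermitian matrices have a greatest lower bound only if they are comparable (Kadison, 1951). We ask whether regret can be controlled in the Loewner order without it.

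**The problem.** In round $t$, expert $k\in\{1,\dots,K\}$ has an $n\times n$ Hermitian loss $Z_{t,k}$. Before seeing the losses, the learner chooses a *mixing rule*

$$\Phi_t(Z_1,\dots,Z_K)=\sum_{k,a}C_{k,a}^*Z_kC_{k,a},\qquad \sum_{k,a}C_{k,a}^*C_{k,a}=I,$$

and it suffers the matrix loss $L_t=\Phi_t(Z_{t,1},\dots,Z_{t,K})$. Mixing rules are the unital completely positive maps. For $n=1$ they are probability vectors. The learner has *Loewner regret* $R$ if

$$\sum_{t=1}^T L_t\ \preceq\ \sum_{t=1}^T Z_{t,k}+RI\qquad\text{for every }k. \tag{1}$$

Physically, a mixing rule is any operation that takes a quantum context, selects an expert, and passes the context on. Inequality (1) says that the regret is small for every context, including one the learner cannot read without disturbing it.

If the losses are diagonal, one runs $n$ copies of the scalar algorithm. Otherwise there are no coordinates to separate. One can ignore the context and run matrix exponentiated gradient in dimension $Kn$. For $0\preceq Z_{t,k}\preceq I$ this gives $R=\sqrt{(T/2)\log(Kn)}$, which is vacuous once the context has $3T$ qubits. We know of no better earlier bound.

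Our contributions are as follows.

- **Dimension-free regret.** For $0\preceq Z_{t,k}\preceq I$ we obtain $R=\sqrt{(T/2)\log K}$ for every $n$. The constant is asymptotically optimal already for $n=1$. The adaptive and optimistic bound of Steinhardt and Liang also holds in the Loewner order (Corollary 3.4). At the cost of replacing $\log K$ by $O(\log KT)$, it holds with the best step size for each direction (Theorem C.1).

- **Learning with quantum side information.** Both results follow from a theorem about a learner that receives the comparator through a quantum channel. Its regret is governed by the relative entropy that the channel destroys (Theorem 3.2). This gives a mistake bound that counts only the missing qubits of a state. It also lets a quantum message be replaced, for a finite list of measurements, by a classical one whose length is governed by conditional mutual information (Section 4).

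- **Fully quantum leakage simulation.** We solve the one-round problem with a small circuit. We deduce that a short register can be simulated from the rest of any quantum state, against all circuits of a given size (Theorem 5.2). To our knowledge this was previously known only when the rest of the state is classical.

**Related work.** Matrix exponentiated gradient is due to Tsuda et al. (2005) and Arora & Kale (2007). Our second-order correction is that of Steinhardt and Liang, who combined ideas of Cesa-Bianchi et al. (2007) and Rakhlin & Sridharan (2013). Problem (1) is an approachability problem (Blackwell, 1956), and playing a map that fixes the current weights is familiar from swap regret (Blum & Mansour, 2007). Chernov & Vovk (2009) and Frongillo et al. (2026) compete under many scalar losses at once.

Aaronson et al. (2018) introduced online learning of quantum states, and Bansal & Liu (2026) improve its bounds for structured measurements. We allow arbitrary measurements and use side information instead. Our main external tool is the recovery inequality of Sutter et al. (2017), which builds on Petz (1986), Fawzi & Renner (2015) and Junge et al. (2018). Earlier work on leakage simulation is discussed in Section 5.

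## 2. Two Obstacles

The obvious generalization of a probability vector is a family $P_k\succeq0$ with $\sum_kP_k=I$, used through the rule $\sum_kP_k^{1/2}Z_kP_k^{1/2}$. This fails however the weights are chosen.

**Proposition 2.1.** *There are $c>0$ and a constant loss sequence with $K=n=2$ and $0\preceq Z_k\preceq I$ on which every learner using such rules has Loewner regret at least $cT$.*

*Proof.* Take unit vectors $u_1,u_2$ that are neither parallel nor orthogonal. Let $Z_k=I-u_ku_k^*$ and $U=\frac12(u_1u_1^*+u_2u_2^*)\succ0$. Expert $k$ has zero loss in direction $u_k$, so (1) implies $\sum_t\operatorname{tr}(UL_t)\le R$.

If $\operatorname{tr}(UL_t)=0$, then $Z_kP_k^{1/2}=0$ for both $k$, so $P_k$ is a multiple of $u_ku_k^*$. This contradicts $P_1+P_2=I$. By compactness, $\operatorname{tr}(UL_t)\ge c>0$ for all weights. ∎

So the learner has to rotate the context as well as weight it. One might next hope for an argument that works in any cone. There is none.

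**Proposition 2.2.** *Order the affine functions on $[-1,1]^T$ pointwise. Consider two experts whose losses are such functions, bounded by $1$ in absolute value. Any learner that commits in each round to a linear map from pairs of losses to losses has regret at least $T$ at some point of the cube, on some loss sequence.*

*Proof.* Give the experts the losses $x\mapsto\xi_tx_t$ and $x\mapsto-\xi_tx_t$, for independent uniform signs $\xi_t$. By linearity, the learner's total loss $f$ satisfies $\mathbb E f(0)=0$. Fix $\xi$ with $f(0)\ge0$. Since $f$ is affine, $f(\xi)\ge0$ or $f(-\xi)\ge0$. At each of these two points, one expert has total loss $-T$. ∎

This example is a sequential form of the violation of information causality by general non-signaling theories (Pawłowski et al., 2009). A proof of (1) must therefore use something special about the semidefinite cone. We will use a property of its entropy.

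## 3. Adaptivity and Recovery

We write $\langle X,Y\rangle=\operatorname{tr}(XY)$ and $\|\cdot\|$ for the operator norm. Logarithms are natural, and all spaces are finite-dimensional. A *state* is a matrix $U\succeq0$ of trace one. Its entropy is $H(U)=-\langle U,\log U\rangle$, and $D(U\|W)=\langle U,\log U-\log W\rangle$ is the relative entropy. A *channel* is a completely positive trace-preserving map, and a star denotes the adjoint.

**A more general game.** Fix a channel $\mathcal N$. By restricting its output space we may assume $\mathcal N(I)\succ0$. In round $t$ the learner sees a Hermitian hint $M_t$. It then chooses a channel $\mathcal R_t$ from the output space of $\mathcal N$ to its input space, and observes a Hermitian loss $Z_t$. For a state $U$, define

$$\operatorname{Regret}(U)=\sum_{t=1}^T\big\langle Z_t,\ \mathcal R_t\mathcal N(U)-U\big\rangle .$$

The learner's action is thus computed from a degraded copy $\mathcal N(U)$ of the comparator, but the choice of $\mathcal R_t$ cannot depend on $U$. When $\mathcal N$ is the trace, this is the usual matrix learning problem.

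For a state $W\succ0$, the relative entropy destroyed by $\mathcal N$ is

$$\Delta(U\|W)=D(U\|W)-D(\mathcal N(U)\|\mathcal N(W)).$$

The *rotated Petz map* of $W$ is

$$\mathcal R_W(X)=\int_{\mathbb R}W^{\frac{1+i\theta}2}\,\mathcal N^*\!\Big(\mathcal N(W)^{-\frac{1+i\theta}2}X\,\mathcal N(W)^{-\frac{1-i\theta}2}\Big)\,W^{\frac{1-i\theta}2}\ \frac{\pi\,d\theta}{2(\cosh\pi\theta+1)} .$$

It is a channel and depends continuously on $W\succ0$. Put $\mathcal P_W=\mathcal R_W\circ\mathcal N$. Direct substitution gives $\mathcal P_W(W)=W$.

**Theorem 3.1** (Sutter et al., 2017, Theorem 4.1). *For all states $U$ and $W\succ0$, $\Delta(U\|W)$ is at least the classical relative entropy between the outcome distributions of any measurement applied to $U$ and to $\mathcal P_W(U)$.*

Measuring in an eigenbasis of a Hermitian matrix $X$ and applying the Gibbs variational inequality gives the form we need:

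$$\langle U,X\rangle-\Delta(U\|W)\ \le\ \log\langle\mathcal P_W(U),\exp X\rangle. \tag{2}$$

**The algorithm.** Fix a prior state $\sigma\succ0$ and $\delta>0$. Define

$$\psi(U)=\Delta(U\|\sigma)+\delta D(U\|\sigma),\qquad \psi^*(B)=\max_{U}\ \langle U,B\rangle-\psi(U),$$

where the maximum is over states. Appendix A shows that the maximizer $\omega(B)$ is unique, positive definite and continuous in $B$. It also shows that $\psi^*(0)=0$ and that

$$\langle U,B\rangle-\psi(U)\ \le\ \psi^*(B)-\Delta(U\|\omega(B))\qquad\text{for all states }U. \tag{3}$$

---

**Algorithm 1** Exponentiated Gradient with Recovery

Given: step size $\eta>0$, hints $M_t$, corrections $A_t$. Set $B_1=0$.

For $t=1,2,\dots$:

1. Find $W_t$ with $W_t=\omega\big(B_t+\eta(\mathcal P_{W_t}^*(M_t)-M_t)\big)$.
2. Play $\mathcal R_t=\mathcal R_{W_t}$ and observe $Z_t$.
3. Update $B_{t+1}=B_t+\eta(\mathcal P_{W_t}^*(Z_t)-Z_t)-\eta^2A_t$.

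---

Step 1 always has a solution (Appendix A). When $M_t=0$ it is the convex program defining $\omega(B_t)$. When $\mathcal N$ is the trace, $\sigma$ is uniform and $\delta=0$, the algorithm is that of Steinhardt and Liang.

The term $\delta D$ only keeps $W_t$ invertible, and $\delta$ can be arbitrarily small. So $\psi$ has no useful strong convexity, and $W_t$ may jump from round to round. What replaces stability is the following. The weights can move cheaply only to states $U$ with small $\Delta(U\|W_t)$. By (2), the channel just played reconstructs those states well, so the learner has little regret against them.

**Theorem 3.2.** *Suppose that in every round, with $Y_t=Z_t-M_t$,*

$$\log\big\langle U',\exp(-\eta Y_t-\eta^2A_t)\big\rangle\le-\eta\langle U',Y_t\rangle\qquad\text{for all states }U'. \tag{4}$$

*Then for all $T$ and all states $U$, Algorithm 1 satisfies*

$$\operatorname{Regret}(U)\le\frac{\Delta(U\|\sigma)+\delta D(U\|\sigma)}{\eta}+\eta\sum_{t=1}^T\langle U,A_t\rangle. \tag{5}$$

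*Condition (4) holds in each of the following cases:*

*(a) $\eta\|Z_t-M_t\|\le\frac12$ and $A_t=(Z_t-M_t)^2$;*

*(b) $0\preceq Z_t\preceq I$, $M_t=0$ and $A_t=I/8$.*

*Proof.* We show that $\psi^*(B_t)$ never increases. Fix a round, and write $\mathcal P=\mathcal P_{W_t}$ and $B'=B_t+\eta(\mathcal P^*(M_t)-M_t)$. Since $W_t=\omega(B')$ and $\mathcal P(W_t)=W_t$,

$$\psi^*(B')=\langle W_t,B'\rangle-\psi(W_t)=\langle W_t,B_t\rangle-\psi(W_t)\le\psi^*(B_t).$$

Let $X=-\eta Y_t-\eta^2A_t$, so that $B_{t+1}=B'+\eta\mathcal P^*(Y_t)+X$. For every state $U$,

$$
\begin{aligned}
\langle U,B_{t+1}\rangle-\psi(U)
&\le\psi^*(B')-\Delta(U\|W_t)+\langle U,X\rangle+\eta\langle\mathcal P(U),Y_t\rangle\\
&\le\psi^*(B')+\log\langle\mathcal P(U),\exp X\rangle+\eta\langle\mathcal P(U),Y_t\rangle\\
&\le\psi^*(B').
\end{aligned}
$$

The three steps use (3), (2), and (4) with $U'=\mathcal P(U)$. Hence $\psi^*(B_{T+1})\le\psi^*(0)=0$, which means that $\langle U,B_{T+1}\rangle\le\psi(U)$ for all $U$. This is (5), because

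$$\langle U,B_{T+1}\rangle=\eta\operatorname{Regret}(U)-\eta^2\sum_t\langle U,A_t\rangle.$$

In case (a), $e^{-x-x^2}\le1-x$ for $|x|\le\frac12$ gives $\exp X\preceq I-\eta Y_t$. Then (4) follows from $\log(1-y)\le-y$. In case (b), (4) is Hoeffding's lemma for the distribution that $U'$ induces on the eigenvalues of $Z_t$. ∎

**Corollary 3.3.** *In each of cases (a) and (b), some deterministic learner satisfies (5) with $\delta=0$.*

*Proof.* A strategy assigns a channel to each finite history, so the strategies form a product of compact sets. Those that satisfy (5) for all $T$, all $U$ and all admissible sequences form a closed set. This set is nonempty for each $\delta>0$ and shrinks as $\delta$ decreases. The intersection of these sets is therefore nonempty. ∎

We can now solve the problem of Section 1.

**Corollary 3.4.** *Let $n$ be arbitrary.*

*(a) Fix $\eta>0$ and a positive probability vector $\pi$. Suppose the learner sees hints $M_{t,k}$ before round $t$, with $\eta\|Z_{t,k}-M_{t,k}\|\le\frac12$. It can guarantee, for every $k$,*

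$$\sum_{t=1}^TL_t\ \preceq\ \sum_{t=1}^TZ_{t,k}+\frac{\log(1/\pi_k)}{\eta}I+\eta\sum_{t=1}^T(Z_{t,k}-M_{t,k})^2. \tag{6}$$

*(b) If $0\preceq Z_{t,k}\preceq I$ and $T$ is known, it can guarantee Loewner regret $\sqrt{(T/2)\log K}$.*

*Proof.* Work on $\mathbb C^K\otimes\mathbb C^n$, with $\mathcal N$ the partial trace over the first factor and $\sigma=\operatorname{diag}(\pi)\otimes I/n$. Let $Z_t$ and $M_t$ be block diagonal, with blocks $Z_{t,k}$ and $M_{t,k}$. The restriction of $\mathcal R_t^*$ to block-diagonal matrices is a mixing rule, and $L_t=\mathcal R_t^*(Z_t)$.

For a unit vector $u$, take $U=e_ke_k^*\otimes uu^*$. Then

$$\operatorname{Regret}(U)=\sum_tu^*(L_t-Z_{t,k})u,\qquad \Delta(U\|\sigma)=\log\frac n{\pi_k}-\log n=\log\frac1{\pi_k}.$$

Corollary 3.3 now gives (a). For (b), take $\pi$ uniform and $\eta=\sqrt{8\log K/T}$. ∎

With $M_{t,k}=Z_{t-1,k}$, the regret in direction $u$ depends only on $\sum_t\|(Z_{t,k}-Z_{t-1,k})u\|^2$. This is the path length of the best expert for that direction, measured in that direction. The constant in (b) cannot be improved as $T\to\infty$ and then $K\to\infty$ (Cesa-Bianchi & Lugosi, 2006, Theorem 3.7).

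## 4. Learning States with Side Information

Let $\rho$ be an unknown state of two registers, $Q$ and $E$, and let $\rho_Q$ be its marginal on $Q$. A *test* is a matrix $0\preceq F\preceq I$ on $QE$. It accepts $\rho$ with probability $\langle F,\rho\rangle$.

In each round the learner chooses a channel $\mathcal R$ from $Q$ to $QE$, and an adversary chooses a test $F$. The round is a *mistake* if $|\langle F,\mathcal R(\rho_Q)-\rho\rangle|>\epsilon$. After a mistake, the learner is told $F$ and the sign of the error. It never receives a description of $\rho_Q$.

In this section $\mathcal N$ is the partial trace over $E$.

**Corollary 4.1.** *For any prior $\sigma\succ0$, there is a deterministic learner that makes at most $\Delta(\rho\|\sigma)/(2\epsilon^2)$ mistakes on every state $\rho$. If $E$ consists of $\ell$ qubits and $\sigma$ is uniform, this is at most $\ell/\epsilon^2$, for every size of $Q$.*

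*Proof.* Run the learner of Corollary 3.3, case (b), with $\eta=4\epsilon$, updating only on mistakes. Give it the loss $F$ if the error is positive and $I-F$ if it is negative. Each mistake adds more than $\epsilon$ to $\operatorname{Regret}(\rho)$. After $T$ mistakes we therefore have

$$\epsilon T\le\frac{\Delta(\rho\|\sigma)}{4\epsilon}+\frac{\epsilon T}{2},$$

which is the first claim. For uniform $\sigma$, the Araki–Lieb inequality gives

$$\Delta(\rho\|\sigma)=\ell\log2+H(\rho_Q)-H(\rho)\le2\ell\log2.\qquad∎$$

The bound of Aaronson et al. (2018) is linear in the total number of qubits. Corollary 4.1 recovers it when $Q$ is empty.

Aaronson (2005) used a mistake bound to replace a quantum message by a classical one. We can now do this when the receiver already holds a register that depends on the sender's input and is entangled with the message.

**Corollary 4.2.** *Let $X$ be a random variable with finite range, let $\rho^x$ be states of $QE$, and let $F_1,\dots,F_m$ be tests. There are prefix-free classical messages $c(x)$, and channels $\mathcal R_c$ from $Q$ to $QE$ depending only on the message, such that*

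$$\big|\langle F_j,\mathcal R_{c(x)}(\rho^x_Q)-\rho^x\rangle\big|\le\epsilon$$

*for every $j$ and every $x$ of positive probability. The expected length of $c(X)$ is at most*

$$1+\frac{I(X;E\mid Q)}{2\epsilon^2}\big(\lceil\log_2m\rceil+2\big)\ \text{ bits},$$

*where $I(X;E\mid Q)=I(X;QE)-I(X;Q)$ is measured in nats.*

*Proof.* Let $\sigma=\mathbb E\rho^X$, and restrict the input space of $\mathcal N$ and the tests to the support of $\sigma$. The sender simulates the learner of Corollary 4.1 on $\rho^x$, presenting a test that causes a mistake for as long as one exists. Each mistake is sent as a continuation bit, an index and a sign, and one more bit ends the message. The receiver replays the learner and applies its final channel.

The length bound follows from $\mathbb E\,D(\rho^X\|\sigma)=I(X;QE)$ and $\mathbb E\,D(\rho^X_Q\|\sigma_Q)=I(X;Q)$. ∎

Ordinary matrix exponentiated gradient gives this statement with $I(X;QE)$ in place of $I(X;E\mid Q)$. Conditional mutual information is known to govern the cost of quantum communication in the limit of many copies (Devetak & Yard, 2008). Corollary 4.2 is a single-copy statement, for a finite list of tests.

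## 5. Extension to Circuits

The classical leakage simulation lemma says that $\ell$ bits correlated with a string can be simulated from that string, against all small distinguishers, with overhead $2^{O(\ell)}\mathrm{poly}(1/\epsilon)$ (Jetchev & Pietrzak, 2014; Vadhan & Zheng, 2013). Chen et al. (2017) extended it to $\ell$ qubits correlated with a *classical* string. They also described a barrier to quantum inputs. The proofs evaluate a distinguisher many times on the same input, and a quantum input cannot be copied.

We now allow the input to be quantum. Let $Q$ have $q$ qubits, let $E$ have $\ell$ qubits, and put $d=2^\ell$. Circuits use a fixed finite universal gate set and ancillas initialized to zero. A test has *size $s$* if it is the acceptance operator of a circuit with at most $s$ gates.

The main step is a one-round version of (1), achieved by a small circuit.

**Lemma 5.1.** *Let $F$ be an average of $r$ tests of size $s$, and let $0<\epsilon<1$. There is a channel $\mathcal S$ from $Q$ to $QE$, implemented by a circuit of size $\mathrm{poly}(q,r,s,d,1/\epsilon)$, such that*

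$$\mathcal S^*(F)\otimes I_E\succeq F-\epsilon I. \tag{7}$$

In other words, for every $\rho$, the state $\mathcal S(\rho_Q)$ passes $F$ nearly as often as $\rho$ does. Farhi et al. (2010) restore a pure state given a test for that state. Chiesa et al. (2021) repair a disturbed state to an acceptance probability that was measured beforehand. Here no such value is known, and trying the possible values one after another would disturb the input. We handle all values in a single measurement, using the operator monotonicity of the inverse.

*Proof.* Let $m=\lceil6/\epsilon\rceil$ and $\lambda=md^2$. For $j=0,\dots,m$ put $x_j=1-j/m$ and

$$g_j(x)=\begin{cases}\cos\big(\tfrac\pi2m(x-x_j)\big)&\text{if }|x-x_j|\le1/m,\\0&\text{otherwise.}\end{cases}$$

Then $\sum_jg_j^2=1$ on $[0,1]$. Define $G_j=\sum_{i\le j}g_i(F)^2$. We have $0\preceq G_j\preceq I$, and $G_j$ acts as the identity on the eigenvectors of $F$ with eigenvalue at least $x_j$.

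*The channel.* Let $E'$ be a copy of $E$, and let $\Omega$ be a maximally entangled unit vector of $EE'$. Define maps from $Q$ to $QEE'$ by

$$J_j=\sqrt\lambda\,\big(g_j(F)\otimes I_{E'}\big)\big(I_Q\otimes\Omega\big).$$

Then $J_j^*J_j=(\lambda/d)\operatorname{tr}_E\big(g_j(F)^2\big)$. Set $R_{-1}=I$ and

$$R_j=\Big(I+\sum_{i\le j}J_i^*J_i\Big)^{-1},\qquad V_j=\big(I+J_jR_{j-1}J_j^*\big)^{-1/2}J_jR_{j-1}.$$

The Woodbury identity gives $V_j^*V_j=R_{j-1}-R_j$. Since $R_m=I/(1+\lambda)$, the map

$$V=\sqrt{(1+\lambda)/\lambda}\ \sum_{j=0}^me_j\otimes V_j$$

is an isometry. Let $\mathcal S_0$ be the channel that applies $V$ and then discards the index $j$ and the register $E'$.

*Its value.* The range of $J_j$ is invariant under $I+J_jR_{j-1}J_j^*$, so it contains the range of $V_j$. On the range of $J_j$, the quadratic form of $F\otimes I_{E'}$ is at least $x_j-1/m=(m-1-j)/m$. Dropping positive semidefinite terms and summing by parts,

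$$\mathcal S_0^*(F)\ \succeq\ \sum_{j=0}^{m-2}\frac{m-1-j}m\,(R_{j-1}-R_j)\ =\ \frac1m\sum_{j=0}^{m-2}(I-R_j). \tag{8}$$

*Comparison with $F$.* Averaging $G_j$ over conjugation by the $d^2$ Pauli matrices on $E$ gives $\operatorname{tr}_E(G_j)\otimes I_E/d$. One term of this average is $G_j/d^2$, and the others are positive semidefinite. Hence

$$R_j^{-1}\otimes I_E=I+\frac\lambda d\operatorname{tr}_E(G_j)\otimes I_E\ \succeq\ I+mG_j.$$

Inversion reverses the Loewner order, so

$$(I-R_j)\otimes I_E\ \succeq\ I-(I+mG_j)^{-1}\ \succeq\ \frac m{m+1}G_j. \tag{9}$$

For $x\in[0,1]$, at least $mx-2$ of the points $x_0,\dots,x_{m-2}$ are at most $x$. Therefore $\sum_{j=0}^{m-2}G_j\succeq mF-2I$. Combining this with (8) and (9),

$$\mathcal S_0^*(F)\otimes I_E\ \succeq\ \frac{mF-2I}{m+1}\ \succeq\ F-\frac3{m+1}I\ \succeq\ F-\frac\epsilon2I.$$

Appendix B implements $\mathcal S_0$ to within $\epsilon/2$ in diamond norm by a circuit of the stated size. That circuit satisfies (7). ∎

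**Theorem 5.2.** *For every state $\rho$ of $QE$, every $s$ and every $0<\epsilon<1$, there is a circuit $\mathcal S$ from $Q$ to $QE$, of size $\mathrm{poly}(q,s,2^\ell,1/\epsilon)$, such that*

$$\big|\langle F,\mathcal S(\rho_Q)-\rho\rangle\big|\le\epsilon\qquad\text{for every test }F\text{ of size }s.$$

*The circuit may depend on $\rho$, but it uses one copy of $\rho_Q$ and no quantum advice.*

*Proof.* We use the standard min-max argument, with Lemma 5.1 as the best response. Let $\mathcal F$ contain the tests of size $s$ and their complements. Then $\log|\mathcal F|=O(s\log(q+\ell+s))$. Run scalar exponentiated gradient over $\mathcal F$ for $T$ rounds, where $T$ is the least power of two with $T\ge8\epsilon^{-2}\log|\mathcal F|$.

Let $F_t$ be the weighted average of the tests in round $t$. By the matrix Hoeffding inequality (Tropp, 2012), some average $\hat F_t$ of $O((q+\ell)/\epsilon^2)$ members of $\mathcal F$ satisfies $\|\hat F_t-F_t\|\le\epsilon/8$. Let $\mathcal S_t$ be the channel of Lemma 5.1 for $\hat F_t$, with accuracy $\epsilon/4$. Give each $F\in\mathcal F$ the gain $\langle F,\rho-\mathcal S_t(\rho_Q)\rangle\in[-1,1]$.

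The algorithm's own gain in round $t$ is

$$\langle F_t,\rho-\mathcal S_t(\rho_Q)\rangle\le\langle\hat F_t,\rho-\mathcal S_t(\rho_Q)\rangle+\frac\epsilon4\le\frac\epsilon2.$$

Its regret is at most $\sqrt{2T\log|\mathcal F|}\le\epsilon T/2$. So every member of $\mathcal F$ has average gain at most $\epsilon$.

Let $\mathcal S$ run $\mathcal S_t$ for a uniformly random $t$. Since $\mathcal F$ is closed under complements, the two-sided bound follows. ∎

The simulator may change $Q$. This is unavoidable, since a channel that preserves every state of $Q$ can only append a fixed state.

Any classical part of $Q$ can, however, be left untouched. Modify each test so that it first copies that part to ancillas. All the $V_j$ then commute with its basis projectors, so the simulator can copy that part beforehand and restore it afterwards. This recovers the setting of Chen et al., for distinguishers without quantum advice.

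## 6. Discussion

We have shown that exponentiated gradient, with its adaptive and optimistic refinements, can be run in all directions of a Hilbert space at once. The global minimizer assumed by Steinhardt and Liang is not needed for linear losses. Its place is taken by the recoverability of quantum entropy. Some such property is necessary: for $T=1$, case (b) of Theorem 3.2 already provides one channel that approximately inverts $\mathcal N$ on every state with small $\Delta(U\|\sigma)$.

Noncommutativity does have a cost for two experts. Take $Z_{t,1}=-Z_{t,2}=\xi_t\Gamma_t$, with random signs $\xi_t$ and anticommuting Hermitian unitaries $\Gamma_t$. The sum $S=\sum_t\xi_t\Gamma_t$ satisfies $S^2=TI$. Tracing (1) against the two eigenprojections of $S$ gives $\operatorname{tr}\sum_tL_t\le n(R-\sqrt T)$. The left side has mean zero, so $R\ge\sqrt T$. For losses of norm at most one in unrestricted dimension, the minimax regret therefore lies between $\sqrt T$ and $\sqrt{2T\log2}$. The scalar value is asymptotically $\sqrt{2T/\pi}$.

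Our results have three limitations.

- Algorithm 1 manipulates matrices of the full dimension. With hints it needs a fixed point whose existence we prove but whose computation we do not analyze.
- Lemma 5.1 is efficient in the number of qubits of $Q$, but it covers only one round. We do not know whether an online learner can be efficient in this sense.
- Because our simulator acts on $Q$, Theorem 5.2 does not by itself give the pseudoentropy chain rule with quantum side information that Chen et al. (2017) ask for.

## Appendix

Appendix A collects the facts about the regularizer used in Section 3. Appendix B constructs the circuit for Lemma 5.1. Appendix C removes the need to choose a step size.

### A. Properties of the Regularizer

**Convexity.** Up to a linear term, $\Delta(U\|\sigma)$ equals $-H(U)+H(\mathcal N(U))$. The Bregman divergence of $-H$ on states is $D$. So the Bregman divergence of $\Delta(\cdot\|\sigma)$ at a state $W\succ0$ is $\Delta(\cdot\|W)$, which is nonnegative by Theorem 3.1. It follows that $\Delta(\cdot\|\sigma)$ is convex on positive definite states, and by continuity on all states.

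Thus $\psi$ is continuous and strictly convex, so $\omega(B)$ is unique and continuous in $B$. Also $\psi\ge0=\psi(\sigma)$, which gives $\psi^*(0)=0$.

**Invertibility.** Suppose that $W=\omega(B)$ is singular, and let $W_\tau=(1-\tau)W+\tau\sigma$. Convexity gives $\Delta(W_\tau\|\sigma)\le\Delta(W\|\sigma)$. Since $D(W\|W_\tau)\ge0$ and $\lambda_{\min}(W_\tau)\le\tau$,

$$H(W_\tau)\ge(1-\tau)H(W)-\tau\langle\sigma,\log W_\tau\rangle\ge(1-\tau)H(W)+\tau\lambda_{\min}(\sigma)\log(1/\tau).$$

The linear terms of the objective change by $O(\tau)$. Because $\delta>0$, the objective is larger at $W_\tau$ than at $W$ for small $\tau$, a contradiction.

**Inequality (3).** The maximizer $W=\omega(B)$ is interior, so first-order optimality gives

$$\langle U,B\rangle-\psi(U)=\psi^*(B)-\Delta(U\|W)-\delta D(U\|W).$$

Dropping the last term gives (3).

**The fixed point.** Consider the map

$$Y\mapsto\mathcal P^*_{\omega(B_t+\eta(Y-M_t))}(M_t)$$

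on Hermitian matrices with $\|Y\|\le\|M_t\|$. It is continuous. It preserves this ball, because each $\mathcal P_W^*$ is positive and unital. Brouwer's theorem gives a fixed point $Y$, and $W_t=\omega(B_t+\eta(Y-M_t))$ solves step 1.

### B. The Circuit for Lemma 5.1

A *block-encoding* of a matrix $X$, with normalization $\alpha$ and error $\gamma$, is a unitary circuit with a block within $\gamma/\alpha$ of $X/\alpha$. The block is selected by setting some input and output qubits to zero. We use the following results of Gilyén et al. (2019). The number of additional gates is polynomial in each case.

1. Block-encodings can be multiplied, linearly combined, tensored with the identity and replaced by adjoints. Normalizations multiply in products and add, with the absolute values of the coefficients, in linear combinations. Errors grow by at most the corresponding factors.

2. Let $X$ be Hermitian, and let $p$ be a real polynomial of degree $k$ with $|p|\le\frac12$ on $[-1,1]$. Then $p(X/\alpha)$ can be block-encoded with normalization $1$ and error $O(k\sqrt{\gamma/\alpha})$, using $O(k)$ calls.

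3. If $X$ is an isometry, oblivious amplitude amplification applies it with error $O(\sqrt\gamma)$ in diamond norm, using $O(\alpha)$ calls.

Call a matrix *feasible* if, for every $\gamma>0$, it has a block-encoding with error $\gamma$, normalization $\mathrm{poly}(d/\epsilon)$ and size $\mathrm{poly}(q,r,s,d,1/\epsilon,1/\gamma)$.

By fact 1, feasibility is preserved by products of two matrices and by sums of $O(m)$ matrices. By Jackson's theorem, a $\beta$-Lipschitz function on $[-1,1]$ has a polynomial approximation of degree $O(\beta/\gamma)$ with error $\gamma$. So fact 2 shows that feasibility is also preserved when we apply, to a Hermitian matrix, a real function that is bounded by $1$ and has Lipschitz constant $\mathrm{poly}(d/\epsilon)$.

A test of size $s$ is block-encoded by running its circuit, copying the rejection bit to a fresh qubit, and running the circuit backwards. Hence $F$ is feasible. Preparing $\Omega$ takes $O(\ell)$ gates.

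We now form, in order, the matrices $g_j(F)$, $J_j$, $R_j$, $V_j$ and $V$. The scalar functions needed are $g_j$, $(1+|x|)^{-1}$ and $(1+|x|)^{-1/2}$. Each $R_j$ is computed directly from its defining sum, so the operations are nested to a constant depth. Therefore $V$ is feasible.

Fact 3 with $\gamma$ a small multiple of $\epsilon^2$, followed by Solovay–Kitaev compilation into the fixed gate set, gives the required circuit. ∎

### C. Adaptive Step Size

The best step size in (6) depends on the direction, so no single value is right even in hindsight. We combine several step sizes in a cascade. The idea of canceling one learner's second-order term with a negative term from another comes from Chen et al. (2021).

**Theorem C.1.** *Suppose that $\|Z_{t,k}\|\le1$, $\|M_{t,k}\|\le1$ and $T$ is known. Let $\Lambda=\log(81KT)$. There is a learner using mixing rules such that, for every $n$, every expert $k$ and every unit vector $u$,*

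$$\sum_{t=1}^Tu^*(L_t-Z_{t,k})u\ \le\ 6\sqrt{\Lambda\sum_{t=1}^T\|(Z_{t,k}-M_{t,k})u\|^2}+10\Lambda.$$

*Proof.* Let $\eta_j=3^{-j-1}$, and let $N$ be the least $j\ge1$ with $\eta_j\le T^{-1/2}$. Then $\eta_j^{-2}\le81T$ for $j\le N$. We build layers $0,\dots,N$, each of which produces a mixing rule $\Phi_t^j$ for the $K$ experts. Layer $0$ is the uniform average, and the learner plays layer $N$.

Write $Y_{t,k}=Z_{t,k}-M_{t,k}$. Let $L_t^j$ and $Y_t^j$ be the results of applying $\Phi_t^j$ to the losses and to the residuals $Y_{t,k}$.

Layer $j\ge1$ adds an expert $0$, whose loss and hint are obtained by applying $\Phi_t^{j-1}$ to the losses and hints. Its residual is $Y_{t,0}=Y_t^{j-1}$, and all residuals have norm at most $2$. The layer runs Corollary 3.4(a) with step size $\eta_j$. It puts prior weight $1-\eta_j^2$ on expert $0$ and $\eta_j^2/K$ on each other expert. It uses the given hints and the modified losses $Z_{t,k}+\eta_jY_{t,k}^2$. Composing its rule with $\Phi_t^{j-1}$ defines $\Phi_t^j$.

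Since $\eta_j\le\frac19$, the modified residuals have norm at most $\frac52$, so the corollary applies. Their squares are at most $2Y_{t,k}^2$. By Kadison's inequality $\Phi(Y^2)\succeq\Phi(Y)^2$ (Kadison, 1952), the layer's modified loss is at least $L_t^j+\eta_j(Y_t^j)^2$. Define

$$C_j=\sum_tL_t^j+\eta_j\sum_t(Y_t^j)^2.$$

Applying (6) to an expert $k\ge1$, and then to expert $0$ with $3\eta_j=\eta_{j-1}$, gives

$$C_j\preceq\sum_tZ_{t,k}+3\eta_j\sum_tY_{t,k}^2+\frac\Lambda{\eta_j}I,\qquad C_j\preceq C_{j-1}+2\eta_jI.$$

We have $\sum_tL_t^N\preceq C_N$ and $\sum_{j\ge1}2\eta_j<1$. Put $v=\sum_t\|Y_{t,k}u\|^2$. For every $1\le j\le N$, the regret to expert $k$ in direction $u$ is therefore at most

$$3\eta_jv+\Lambda/\eta_j+1.$$

Since $v\le4T$ and $\Lambda>4$, we have $\eta_N\le\sqrt{\Lambda/v}$. Choose the largest $\eta_j\le\sqrt{\Lambda/v}$ with $1\le j\le N$. Then $3\eta_jv\le3\sqrt{\Lambda v}$ and $\Lambda/\eta_j\le\max(9\Lambda,3\sqrt{\Lambda v})$, which proves the bound. ∎
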